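\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Exact Divergence Scaling of Fixed-Length, One-to-One Distribution Matching for Finite-State Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-length, one-to-one distribution matcher turns uniform data into the uniform distribution on a codebook of length-$n$ strings.
For a nonuniform memoryless target, the least unnormalized informational divergence over codebooks of all sizes is known to be $\frac12\ln n+O(1)$.
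This minimum is characterized here up to $o(1)$ for every finite-state (Markov or hidden Markov) target on a finite alphabet.
It stays bounded if some reachable recurrent class has the largest entropy rate that its support allows, and it is $\frac12\ln n+O(1)$ otherwise.
For an irreducible, aperiodic target with varentropy rate $\sigma^2>0$ it equals $\frac12\ln(2\pi\sigma^2n)-1-\kappa+o(1)$.
The constant $\kappa\ge0$ vanishes for nonlattice targets and is computed in closed form for memoryless ones.
For a Bernoulli($p$) target with $0<p<1/2$, the exact constant term exceeds the lower bound of Schulte and Geiger by $\ln((1-p)/p)$.
\end{abstract}

\section{Introduction}
A distribution matcher (DM) is an invertible encoder that makes uniform data resemble the output of a prescribed source, the target.
The informational divergence between the DM output and the target bounds the loss of mutual information in shaped transmission~\cite{BM}, and it limits how well a warden can detect the transmission~\cite{HK}.
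We write $\delta_n$ for the least divergence that a fixed-length, one-to-one DM with any number of messages attains at output length $n$.

The constant composition DM (CCDM) of~\cite{CCDM} shows that $\delta_n/n\to0$ if the target is a discrete memoryless source (DMS).
Schulte and Geiger~\cite{SG} proved that $\delta_n$ nevertheless diverges for a Bernoulli($p$) target with $0<p<1/2$. Their main result, in nats, is
\begin{equation}\label{eq:SG}
\liminf_{n\to\infty}\Big(\delta_n-\frac12\ln n\Big)\ge\frac12\ln\frac{2\pi p(1-2p)^2}{1-p}-\frac{1-p}{1-2p}\ln\frac{1-p}{p},
\end{equation}
and they showed that CCDM has the same growth.
Kramer~\cite{Kramer} used the Bahadur--Ranga Rao theorem to obtain $\delta_n=\frac12\ln n+O(1)$ for every nonuniform DMS on a finite alphabet. His bounds on the constant term do not meet.
One-to-many encoders avoid the growth, but they need local randomness~\cite{ILD}.

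Channels with memory call for targets with memory.
Diedolo and Kramer~\cite{DK} recently showed that optimal codebooks for any target consist of all strings above a probability threshold, extending~\cite{SG,ILD}.
They also carried the $\frac12\ln n$ law over to targets that are invertible images of iid strings.
Such targets have the same list of string probabilities as a DMS, so general Markov and hidden Markov targets are not covered.

We know of no earlier work that finds the constant term, even for a binary DMS, or the order of growth for general Markov targets. We answer both questions for all finite-state targets.
An exact identity expresses $\delta_n$ through the peak of a smoothed density of the self-information (Section~\ref{sec:dm}), and a local limit theorem locates this peak (Section~\ref{sec:analysis}).
For irreducible, aperiodic targets, either $\delta_n$ or $\delta_n-\frac12\ln n$ converges, and we identify the limit (Theorem~\ref{thm:regular}).
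This replaces~\eqref{eq:SG} by an equality with a larger constant and gives the exact asymptotic loss of a binary CCDM that uses its whole type set.
Reducible and periodic targets are treated in Theorems~\ref{thm:general} and~\ref{thm:dichotomy}. The latter states precisely which finite-state targets escape the $\frac12\ln n$ law.

Our local limit theorem uses the spectral method of Nagaev and Guivarc'h, see~\cite{HH}.
The form of the operators, their analyticity, and the contraction estimate through an alternating bilinear form are adapted from work on quantum trajectories~\cite{BFPP,BHP}, where a purification hypothesis is assumed.
We need no such hypothesis because we compare two state distributions only by the output laws that they generate. The merging argument of Blackwell and Dubins~\cite{BD} then supplies the contraction.
A related $\frac12\log n$ term, with a distinction between lattice and nonlattice sources, occurs in one-to-one source coding~\cite{SV}.

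\section{Preliminaries}
Logarithms are natural, $\ii$ is the imaginary unit, and $z^+=\max\{z,0\}$.
The constants $C,c>0$ and $\rho\in(0,1)$ do not depend on $n$ and may change from line to line.

A \emph{finite-state source} on a finite alphabet $\A$ is given by nonnegative $r\times r$ matrices $M_a$, $a\in\A$, whose sum $P$ is stochastic, and by an initial distribution $x_0$ on the $r$ states.
In state $k$ it emits $a$ and moves to state $l$ with probability $M_a(k,l)$.
States that cannot be reached from $x_0$ are always deleted.
The model includes DMSs ($r=1$), Markov sources of any order, and hidden Markov sources.
For a string $w=a_1\cdots a_n$ and a probability row vector $x$ we put
\[
M_w=M_{a_1}\cdots M_{a_n},\qquad Q_x(w)=xM_w\one,\qquad x\cdot w=\frac{xM_w}{Q_x(w)},
\]
where $\one$ is the all-one column. Terms containing $x\cdot w$ are read as zero if $Q_x(w)=0$.
The target $Q_n$ is $Q_{x_0}$ restricted to $\A^n$.

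Started from its stationary distribution, a recurrent class of $P$ produces a stationary output law $Q^*$. The entropy rate of $Q^*$ is at most
\[
H_{\max}=\lim_{n\to\infty}\frac1n\ln\big|\{w\in\A^n:Q^*(w)>0\}\big|.
\]
The class is \emph{maxentropic} if equality holds. Examples are a uniform DMS and the capacity-achieving Markov source of a run-length constraint.
A source is \emph{regular} if all its recurrent classes are aperiodic and have the same $Q^*$. In particular, it is regular if $P$ is irreducible and aperiodic.

For real row vectors $z$ we define the seminorm
\[
\|z\|=\lim_{n\to\infty}\sum_{w\in\A^n}|zM_w\one|.
\]
The sums are nondecreasing in $n$ and bounded by the $\ell_1$-norm $|z|_1$.
We have $\sum_{w\in\A^n}\|zM_w\|=\|z\|$, and $\|z\|=z\one$ for $z\ge0$.
Put $d(x,y)=\|x-y\|$, so that $\sum_{w\in\A^n}|Q_x(w)-Q_y(w)|\le d(x,y)\le2$.
Identifying probability vectors at distance zero gives a compact metric space $\X$, on which $Q_x(w)$ and $x\cdot w$ are well defined.
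For a regular source, $P^k$ converges geometrically and every row of the limit generates $Q^*$. Hence, if $x^*$ is stationary,
\begin{equation}\label{eq:mix}
d(xP^k,x^*)\le C\rho^k\qquad\text{for all }x.
\end{equation}

We use three classical results.

\begin{lemma}[Quasi-compactness~\cite{ITM}, {\cite[Ch.~II]{HH}}]\label{lem:ITM}
Let $\Bs$ be a complex Banach space whose closed unit ball is compact for a second norm $|\cdot|\le\|\cdot\|_\Bs$.
Let $L$ be a bounded operator such that, for some $N$ and $\theta<1$, all $g$ satisfy $|Lg|\le|g|$ and $\|L^Ng\|_\Bs\le\theta\|g\|_\Bs+C|g|$.
Then the spectrum of $L$ lies in a disc $|\lambda|\le\rho<1$, except for at most finitely many semisimple eigenvalues of modulus one and finite multiplicity.
\end{lemma}

\begin{lemma}[Analytic perturbation~{\cite[Ch.~IV.3, VII.1]{Kato}}]\label{lem:Kato}
Let the bounded operators $L_t$ be analytic in $t$ near $t_0$.
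If $L_{t_0}$ has spectral radius less than one, then $L_t^n=O(\rho^n)$.
If the spectrum of $L_{t_0}$ consists of one algebraically simple eigenvalue of modulus one and a compact subset of the open unit disc, then
\[
L_t^n=\lambda(t)^n\Pi(t)+O(\rho^n),
\]
where the eigenvalue $\lambda(t)$ and its rank-one eigenprojection $\Pi(t)$ are analytic.
Both estimates hold in operator norm, uniformly in a complex neighborhood of $t_0$.
\end{lemma}

\begin{lemma}[Concentration inequality~\cite{Esseen}]\label{lem:Esseen}
For every $\epsilon>0$ there is a $C_\epsilon$ such that every real random variable $Z$ satisfies
\[
\sup_\tau\Pr[\tau\le Z\le\tau+1]\le C_\epsilon\int_{-\epsilon}^{\epsilon}|\E e^{\ii tZ}|\,dt.
\]
\end{lemma}

The next estimate takes the place of positivity assumptions on the matrices $M_a$.

\begin{lemma}[Contraction on average]\label{lem:contract}
For every finite-state source there are numbers $\gamma_n\to0$ such that, for all $x,y\in\X$,
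\[
\sum_{w\in\A^n}\sqrt{Q_x(w)Q_y(w)\,d(x\cdot w,y\cdot w)}\le\gamma_n\sqrt{d(x,y)}.
\]
\end{lemma}
\begin{IEEEproof}
The map $\Omega_w(x,y)=(yM_w\one)\,xM_w-(xM_w\one)\,yM_w$ is bilinear, and $\Omega_w(x,x)=0$.
The expression under the left square root equals $\|\Omega_w(x,y)\|$.
If $\|z_0\|=0$, then $\|\Omega_w(x,z_0)\|=0$.
All norms on the quotient $\mathbb{R}^r/\{z:\|z\|=0\}$ are equivalent, so we can write $y-x=z+z_0$ with $\|z_0\|=0$ and $|z|_1\le Cd(x,y)$.
With the unit vectors $e_k$ we obtain
\[
\|\Omega_w(x,y)\|=\|\Omega_w(x,z)\|\le Cd(x,y)\max_{k,l}\|\Omega_w(e_k,e_l)\|.
\]
It thus suffices to show that $\sum_{w\in\A^n}\|\Omega_w(e_k,e_l)\|^{1/2}\to0$ for all $k,l$.

Let $u$ be the uniform distribution on the states.
By the triangle inequality through $u\cdot w$ and the Cauchy--Schwarz inequality, the last sum is at most $\sqrt{\epsilon_{k,n}}+\sqrt{\epsilon_{l,n}}$, where
\[
\epsilon_{k,n}=\sum_{w\in\A^n}Q_{e_k}(w)\,d(e_k\cdot w,u\cdot w).
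\]
If the output $A^n$ is drawn from $Q_u$, then $R_n=Q_{e_k}(A^n)/Q_u(A^n)$ is a martingale with values in $[0,r]$. It therefore converges in $L^1$.
Inserting the definition of $d$ gives $\epsilon_{k,n}=\lim_{m}\E|R_{n+m}-R_n|$, which tends to zero.
\end{IEEEproof}

\section{Fixed-Length Distribution Matching}\label{sec:dm}
A one-to-one DM with $K$ equiprobable messages outputs the uniform distribution $U_\Cb$ on a codebook $\Cb$ of size $K$.
For a distribution $Q$ on a finite set we define
\[
\mathbb{D}(U_\Cb\|Q)=\sum_{w\in\Cb}\frac1{|\Cb|}\ln\frac{1/|\Cb|}{Q(w)},\qquad
\delta(Q,K)=\min_{|\Cb|=K}\mathbb{D}(U_\Cb\|Q),\qquad
\delta(Q)=\min_K\delta(Q,K),
\]
and $\delta_n=\delta(Q_n)$.
Let $z_1\le z_2\le\cdots$ be the values $-\ln Q(w)$, listed with multiplicity, and let $\bar z_K$ be the mean of the first $K$ of them. Then
\begin{equation}\label{eq:deltaK}
\delta(Q,K)=\bar z_K-\ln K.
\end{equation}
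Since $\bar z_K$ is nondecreasing, rounding $K$ down to a power of an input alphabet size $B$ costs at most $\ln B$.

Let $Z=-\ln Q(W)$ be the self-information of $W\sim Q$. The function $\chi(z)=z^+e^{-z}$ is the density of a sum of two independent standard exponential variables. Adding such a sum to $Z$ gives the density
\begin{equation}\label{eq:f}
f_Q(\tau)=\E\chi(\tau-Z)=e^{-\tau}\sum_{j}(\tau-z_j)^+=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{-\ii t\tau}\,\E e^{\ii tZ}}{(1-\ii t)^2}\,dt,
\end{equation}
where the last expression is Fourier inversion.

\begin{lemma}[Divergence as a peak height]\label{lem:peak}
Every $Q$ satisfies
\begin{align}
\delta(Q)&=-1-\ln\max_\tau f_Q(\tau),\label{eq:peak}\\
\delta(Q,K)&=\sup_\tau\Big(\tau-\ln K-\frac{e^\tau f_Q(\tau)}{K}\Big),\label{eq:dual}
\end{align}
and the expression in parentheses is concave in $\tau$.
If $\hat\tau$ maximizes $f_Q$, then the codebook $\{w:Q(w)>e^{-\hat\tau}\}$ attains $\delta(Q)$.
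\end{lemma}
\begin{IEEEproof}
We have $f_Q(\tau)=\max_KKe^{-\tau}(\tau-\bar z_K)^+$.
The $K$-th term is largest at $\tau=\bar z_K+1$, where it equals $e^{-1-\delta(Q,K)}$ by~\eqref{eq:deltaK}. Exchanging the two maximizations proves~\eqref{eq:peak}.
At $\hat\tau$, the maximum over $K$ is attained by $\hat K=|\{j:z_j<\hat\tau\}|$. Thus $e^{-1-\delta(Q)}\le e^{-1-\delta(Q,\hat K)}$, which proves the last claim.
Finally, $K\tau-\sum_j(\tau-z_j)^+$ is concave and at most $K\bar z_K$, with equality at $\tau=z_K$. This gives~\eqref{eq:dual}; if $z_K=\infty$, both sides are infinite.
\end{IEEEproof}

\begin{lemma}[Mixtures]\label{lem:mixture}
Let $Q=\sum_j\alpha_jQ^{(j)}$ be a finite mixture with positive weights. If the index $j$ can be guessed from $W$ with average error probability at most $\epsilon$, then
\[
\Big|f_Q(\tau)-\sum_j\alpha_jf_{Q^{(j)}}(\tau+\ln\alpha_j)\Big|\le\epsilon\qquad\text{for all }\tau.
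\]
\end{lemma}
\begin{IEEEproof}
The function $\psi(q)=e^{-\tau}(\tau+\ln q)^+$ is nondecreasing and $1$-Lipschitz, with $\psi(0)=0$.
Fix $w$ and put $q_j=\alpha_jQ^{(j)}(w)$.
Both $\psi(\sum_jq_j)$ and $\sum_j\psi(q_j)$ exceed $\psi(\max_jq_j)$ by an amount between $0$ and $\sum_jq_j-\max_jq_j$.
Summed over $w$, these two expressions give the two terms in the claim, and $\sum_jq_j-\max_jq_j$ gives the least error probability.
\end{IEEEproof}

Some assumption on the target is needed for a $\frac12\ln n$ law.
Suppose that $p$ is drawn uniformly from $[1/4,1/3]$, and that the letters are iid Bernoulli($p$) given $p$.
Each Hamming weight has probability at most $12/(n+1)$, and the self-information increases by at least $\ln2$ from one weight to the next.
Hence $\max f_{Q_n}=O(1/n)$, and~\eqref{eq:peak} gives $\delta_n\ge\ln n-O(1)$ for this stationary source.

\section{Analysis of the Self-Information}\label{sec:analysis}
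In this section the source is regular. For $A^n\sim Q_n$ we write $Z_n=-\ln Q_n(A^n)$, $\varphi_n(t)=\E e^{\ii tZ_n}$, and $f_n=f_{Q_n}$.

For $g\colon\X\to\mathbb{C}$, let $[g]$ be the least constant with $|g(x)-g(y)|\le[g]\sqrt{d(x,y)}$.
Let $\Bs$ be the Banach space of functions with finite norm $\|g\|_\Bs=|g|_\infty+[g]$.
It is closed under products, conjugation, and taking moduli, and it is dense in the continuous functions.
Its closed unit ball is compact for $|\cdot|_\infty$ by the Arzel\`a--Ascoli theorem. Define
\[
L_tg(x)=\sum_{a\in\A}Q_x(a)^{1-\ii t}g(x\cdot a).
\]
The power $L_t^n$ is given by the same sum over $\A^n$. In particular, $\varphi_n(t)=L_t^n1(x_0)$.

\begin{lemma}[Properties of $L_t$]\label{lem:op}
The operators $L_t$ are bounded on $\Bs$ and analytic in $t$ for $|\operatorname{Im}t|<1/2$. For real $t$, Lemma~\ref{lem:ITM} applies to $L_t$.
\end{lemma}
\begin{IEEEproof}
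Fix $x,y,w$ and put $p=Q_x(w)$, $q=Q_y(w)$. By symmetry, let $p\ge q$. Every function $\psi$ with $\psi(0)=0$ satisfies
\begin{equation}\label{eq:split}
|\psi(p)g(x\cdot w)-\psi(q)g(y\cdot w)|\le|\psi(p)-\psi(q)|\,|g|_\infty+|\psi(q)|\,[g]\sqrt{d(x\cdot w,y\cdot w)}.
\end{equation}

First take $\psi(p)=\int_0^p\theta$ with $\theta\in L^2(0,1)$. Then $|\psi(p)-\psi(q)|\le\|\theta\|_2\sqrt{p-q}$ and $|\psi(q)|\le\|\theta\|_2\sqrt q$. Moreover, $p-q\le d(x,y)$ and, for $q>0$,
\[
q\,d(x\cdot w,y\cdot w)=\big\|\tfrac qp\,xM_w-yM_w\big\|\le(p-q)+\|(x-y)M_w\|\le2d(x,y).
\]
By~\eqref{eq:split}, the operator that maps $g$ to $x\mapsto\sum_a\psi(Q_x(a))g(x\cdot a)$ has norm at most $C\|\theta\|_2$. It is linear in $\theta$.
We obtain $L_t$ for $\theta(p)=(1-\ii t)p^{-\ii t}$, which is an analytic $L^2$-valued function of $t$ on the strip. This proves the first claim.

Now let $t$ be real, so that $|L_tg|_\infty\le|g|_\infty$.
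The function $\psi(p)=p^{1-\ii t}$ has Lipschitz constant $|1-\ii t|$, and $|\psi(q)|\le\sqrt{pq}$.
Summing~\eqref{eq:split} over $\A^n$ and using Lemma~\ref{lem:contract} gives
\[
[L_t^ng]\le\sqrt2\,|1-\ii t|\,|g|_\infty+\gamma_n[g].
\]
It remains to choose $N$ with $\gamma_N<1$.
\end{IEEEproof}

\begin{lemma}[Invariant measure]\label{lem:mu}
There is a probability measure $\mu$ on $\X$ such that $L_0^ng\to\mu(g)=\int g\,d\mu$ uniformly for every $g\in\Bs$.
If $x$ lies in the support $\Sp$ of $\mu$ and $Q_x(w)>0$, then $x\cdot w\in\Sp$.
\end{lemma}
\begin{IEEEproof}
Let $u$ again be uniform on the states. Since $Q_y\le\sqrt{rQ_yQ_u}$, Lemma~\ref{lem:contract} gives
\[
\Big|L_0^mg(y)-\sum_{v\in\A^m}Q_y(v)g(u\cdot v)\Big|\le\sqrt{2r}\,\gamma_m[g].
\]
We set $y=x\cdot w$ and average over $w\in\A^k$ with the weights $Q_x(w)$. The two terms become $L_0^{k+m}g(x)$ and $\sum_vQ_{xP^k}(v)g(u\cdot v)$.
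By~\eqref{eq:mix}, any two values of $L_0^{k+m}g$ therefore differ by at most $C(\gamma_m+\rho^k)\|g\|_\Bs$.
For real $g$, the maximum of $L_0^ng$ is nonincreasing in $n$ and the minimum is nondecreasing. Hence $L_0^ng$ converges uniformly to a constant.
This constant is a positive, normalized linear functional of $g$, and thus an integral against a probability measure $\mu$.

For $g=d(\cdot,\Sp)$ we have $\mu(L_0g)=\mu(g)=0$. The continuous function $L_0g\ge0$ thus vanishes on $\Sp$. This proves the second claim for single letters, and induction gives the rest.
\end{IEEEproof}

Let $G$ be the set of real $t$ for which $L_t$ has an eigenvalue of modulus one. We have $0\in G$ because $L_01=1$.
By Lemmas~\ref{lem:ITM}, \ref{lem:Kato}, and~\ref{lem:op}, $L_t^n$ decays geometrically, uniformly on every compact set of real $t$ that avoids $G$.

\begin{lemma}[Eigenvalues of modulus one]\label{lem:G}
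For $t\in G$, the operator $L_t$ has exactly one eigenvalue $\lambda_t$ of modulus one, and it is algebraically simple.
The set $G$ is an additive group, and $\lambda_{t+s}=\lambda_t\lambda_s$ on $G$.
Let $\lambda(\cdot)$ and $\Pi(\cdot)$ be given by Lemma~\ref{lem:Kato} at $t_0=0$. For each $t\in G$ there is a continuous function $c_t(\cdot)$ such that, uniformly for small real $s$,
\begin{equation}\label{eq:local}
\varphi_n(t+s)=\lambda_t^n\lambda(s)^nc_t(s)+O(\rho^n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $L_tg=\lambda g$ with $|\lambda|=1$ and $|g|_\infty=1$.
From $|g|\le L_0^n|g|\to\mu(|g|)$ we get $\mu(|g|)=1$, so $|g|=1$ on $\Sp$.
For $x\in\Sp$, the equation $L_t^ng(x)=\lambda^ng(x)$ writes a number of modulus one as a convex combination of such numbers. Hence
\begin{equation}\label{eq:cocycle}
Q_x(w)^{-\ii t}g(x\cdot w)=\lambda^ng(x)\qquad(x\in\Sp,\ w\in\A^n,\ Q_x(w)>0).
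\end{equation}
For all $g'\in\Bs$ and real $s$ it follows that
\begin{equation}\label{eq:conj}
L_{t+s}^n(gg')=\lambda^n\,g\,L_s^ng'\qquad\text{on }\Sp.
\end{equation}

Let $g_1$ be any eigenfunction of $L_t$ whose eigenvalue $\lambda'$ has modulus one. We apply~\eqref{eq:conj} with $s=0$ and $g'=g_1\bar g$.
Since $gg'=g_1$ on the invariant set $\Sp$, we find $(\lambda'/\lambda)^ng_1\to\mu(g')g$ on $\Sp$.
Such eigenfunctions have no zeros on $\Sp$, so $\lambda'=\lambda$.
The function $g_1-\mu(g')g$ then solves the eigenvalue equation and vanishes on $\Sp$, so it is zero.
As $\lambda$ is semisimple, this proves the first claim.

Conjugation shows that $G=-G$.
For $s\in G$, let $g'$ be an eigenfunction for $\lambda_s$. Then~\eqref{eq:conj} gives $L_{t+s}^n(gg')=(\lambda_t\lambda_s)^ngg'$ on $\Sp$.
This does not tend to zero, so $t+s\in G$. Since $\lambda_{t+s}^{-n}L_{t+s}^n$ converges, we also get $\lambda_{t+s}=\lambda_t\lambda_s$.

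Finally, let $\tilde\lambda(\cdot)$ and $\tilde\Pi(\cdot)$ be given by Lemma~\ref{lem:Kato} at $t_0=t$. For $x\in\Sp$ and $g'=1$, equation~\eqref{eq:conj} reads
\[
\tilde\lambda(t+s)^n\,\big(\tilde\Pi(t+s)g\big)(x)=\lambda_t^n\lambda(s)^n\,g(x)\big(\Pi(s)1\big)(x)+O(\rho^n).
\]
For small $s$, both coefficients are close to $g(x)\neq0$ and both bases have modulus larger than $\rho$.
Taking ratios of consecutive terms and letting $n\to\infty$ gives $\tilde\lambda(t+s)=\lambda_t\lambda(s)$.
This proves~\eqref{eq:local} with $c_t(s)=(\tilde\Pi(t+s)1)(x_0)$.
\end{IEEEproof}

We abbreviate $c_t=c_t(0)=\lim_n\lambda_t^{-n}\varphi_n(t)$ and define $H$ and $\sigma^2$ by
\begin{equation}\label{eq:taylor}
\ln\lambda(s)=\ii Hs-\tfrac12\sigma^2s^2+O(s^3).
\end{equation}
By Lemma~\ref{lem:Kato}, for large $n$ the functions $\ln\varphi_n(s)-n\ln\lambda(s)$ are analytic and uniformly bounded on a fixed complex disc around zero. Cauchy's estimates give
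\begin{equation}\label{eq:moments}
\E Z_n=nH+O(1),\qquad\Var Z_n=n\sigma^2+O(1).
\end{equation}
Thus $H$ is the entropy rate and $\sigma^2\ge0$ is the varentropy rate. Neither depends on $x_0$.

\begin{lemma}[Vanishing varentropy]\label{lem:zero}
We have $\sigma=0$ if and only if the recurrent classes are maxentropic.
In this case $G=\mathbb{R}$, the variables $Z_n-nH$ converge in distribution to some $Z_\infty$, and uniformly in $\tau$
\begin{equation}\label{eq:F0}
f_n(\tau)=F(\tau-nH)+o(1),\qquad F(\tau)=\E\chi(\tau-Z_\infty).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\sigma=0$. By~\eqref{eq:moments}, $|\varphi_n(t)|\ge1-\frac12t^2\Var Z_n\ge\frac12$ for all $n$ and all small $t$.
The group $G$ thus contains a neighborhood of zero and equals $\mathbb{R}$.
Near zero we have $\lambda_t=\lambda(t)$, so multiplicativity and~\eqref{eq:taylor} give $\lambda_t=e^{\ii Ht}$ for all $t$.
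The characteristic functions of the tight sequence $Z_n-nH$ therefore converge pointwise, and $Z_\infty$ exists. Dominated convergence in~\eqref{eq:f} proves~\eqref{eq:F0}.

Since $H$ and $\sigma$ do not depend on $x_0$, we may restrict the source to one recurrent class to prove the equivalence. Then $P^\ell$ has positive entries for some $\ell$.
Let $N_n$ be the number of $w\in\A^n$ with $M_w\ne0$, so that $\frac1n\ln N_n\to H_{\max}$.

Suppose that $\sigma=0$. For small $t$, equation~\eqref{eq:cocycle} holds with $\lambda=e^{\ii Ht}$ and with the eigenfunction $g=\Pi(t)1$, which is analytic in $t$ and equals $1$ at $t=0$.
Differentiating at $t=0$ gives $|\ln Q_x(w)+nH|\le C$ for $x\in\Sp$ and all $w\in\A^n$ with $Q_x(w)>0$.
For fixed $x\in\Sp$ there are thus at most $Ce^{nH}$ such strings.
If $M_v\neq0$, then $xP^\ell M_v\ne0$, so $Q_x(wv)>0$ for some $w\in\A^\ell$.
Hence $N_n\le Ce^{(n+\ell)H}$ and $H_{\max}=H$.

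Conversely, suppose that $H_{\max}=H$.
If $M_v\neq0$ and $M_w\ne0$, then $M_vP^\ell M_w\ne0$, so $N_{n+\ell+m}\ge N_nN_m$.
Iterating this inequality gives $N_n\le e^{(n+\ell)H}$, and therefore $\E e^{Z_n-nH}\le N_ne^{-nH}\le e^{\ell H}$.
If $\sigma$ were positive, then $(Z_n-nH)/\sqrt n$ would have a nondegenerate normal limit by~\eqref{eq:local} and~\eqref{eq:taylor}, and this expectation would be unbounded.
\end{IEEEproof}

Now let $\sigma>0$. Then $|\lambda(s)|<1$ for small real $s\ne0$, so the group $G$ is discrete.
If $G=\{0\}$, we call the source \emph{nonlattice} and put $F\equiv1$ and $b=0$.
Otherwise $G=(2\pi/h)\mathbb{Z}$ for some $h>0$, and we call the source \emph{lattice with span $h$}.
In this case we choose a real $b$ with $\lambda_t=e^{\ii tb}$ on $G$.
Since $\E e^{\ii t(Z_n-nb)}\to c_t$ for all $t\in G$, the residue of $Z_n-nb$ modulo $h$ converges in distribution to a variable $\Xi$ on $\mathbb{R}/h\mathbb{Z}$. We put
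\begin{equation}\label{eq:F}
F(\tau)=\E F_h(\tau-\Xi),\qquad F_h(\tau)=h\sum_{k\in\mathbb{Z}}\chi(\tau+kh).
\end{equation}
In both cases $F$ is continuous, positive, and periodic with mean one. Computing its Fourier coefficients gives the absolutely convergent series
\begin{equation}\label{eq:Fseries}
F(\tau)=\sum_{t\in G}\frac{c_te^{-\ii t\tau}}{(1-\ii t)^2}.
\end{equation}

\begin{lemma}[Local limit theorem]\label{lem:llt}
If $\sigma>0$, then uniformly in $\tau\in\mathbb{R}$
\[
\sqrt{2\pi\sigma^2n}\,f_n(\tau)=\exp\Big(-\frac{(\tau-nH)^2}{2\sigma^2n}\Big)F(\tau-nb)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:local} and~\eqref{eq:taylor}, for each $t\in G$ and all small real $s$ we have
\begin{equation}\label{eq:dom}
|\varphi_n(t+s)|\le Ce^{-cns^2}.
\end{equation}
With $t=0$, Lemma~\ref{lem:Esseen} shows that $Z_n$ lies in any given unit interval with probability at most $C/\sqrt n$.
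The function $\chi$ is Lipschitz, vanishes for $z\le0$, and satisfies $|\chi'(z)|\le(1+z)e^{-z}$ for $z>0$. Hence $f_n$ has Lipschitz constant at most $C/\sqrt n$.

Let $J$ be the probability density proportional to $(\sin z/z)^4$. It has a finite first absolute moment, and its characteristic function $\hat J$ has compact support.
For $T>0$, the function $f_{n,T}(\tau)=\int f_n(\tau-z/T)J(z)\,dz$ satisfies
\begin{equation}\label{eq:smooth}
\sqrt n\,|f_n-f_{n,T}|_\infty\le\frac CT,\qquad
f_{n,T}(\tau)=\frac1{2\pi}\int\frac{e^{-\ii\omega\tau}\varphi_n(\omega)\hat J(\omega/T)}{(1-\ii\omega)^2}\,d\omega,
\end{equation}
where $C$ does not depend on $T$.

Fix $T$. The range of integration is compact and contains finitely many $t\in G$. Outside small neighborhoods of these points the integrand is $O(\rho^n)$.
Near $t\in G$ we substitute $\omega=t+s/\sqrt n$. By~\eqref{eq:local} and~\eqref{eq:taylor},
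\[
e^{-\ii tnb-\ii sH\sqrt n}\,\varphi_n(t+s/\sqrt n)\to c_te^{-\sigma^2s^2/2},
\]
and~\eqref{eq:dom} provides the integrable bound $Ce^{-cs^2}$.
The variable $\tau$ enters only through a factor of modulus one. Dominated convergence therefore gives, uniformly in $\tau$,
\[
\sqrt n\,f_{n,T}(\tau)=\sum_{t\in G}\frac{c_te^{-\ii t(\tau-nb)}\hat J(t/T)}{(1-\ii t)^2}\cdot\frac1{2\pi}\int e^{-\ii s(\tau-nH)/\sqrt n-\sigma^2s^2/2}\,ds+o(1).
\]
The second factor equals $(2\pi\sigma^2)^{-1/2}\exp(-(\tau-nH)^2/(2\sigma^2n))$.
Since $|c_t|\le1$, the sum tends to $F(\tau-nb)$ as $T\to\infty$, uniformly in $\tau$ and $n$, by~\eqref{eq:Fseries}. The first part of~\eqref{eq:smooth} completes the proof.
\end{IEEEproof}

The following condition can be checked directly on the matrices.

\begin{lemma}[A nonlattice test]\label{lem:test}
Let $P$ be irreducible and aperiodic. Let $w_1,w_2,w_3$ be strings of the same length $m$, and suppose that there are $\beta_j>0$ such that $(M_{w_j}/\beta_j)^k$ has a nonzero limit as $k\to\infty$.
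If $\ln(\beta_1/\beta_3)$ and $\ln(\beta_2/\beta_3)$ are linearly independent over $\mathbb{Q}$, then $\sigma>0$ and the source is nonlattice.
\end{lemma}
\begin{IEEEproof}
Fix $j$ and call the limit $\Lambda$. If $P^\ell$ is positive and $y\in\Sp$, then $yP^\ell\Lambda\ne0$, so some $x=y\cdot v\in\Sp$ satisfies $x\Lambda\neq0$.
Let $w_j^k$ denote $k$ repetitions of $w_j$. The points $x\cdot w_j^k\in\Sp$ converge to $x'=x\Lambda/(x\Lambda\one)\in\Sp$, and $x'M_{w_j}=\beta_jx'$.
At $x'$, equation~\eqref{eq:cocycle} gives $\beta_j^{-\ii t}=\lambda_t^m$ for all $t\in G$.
Thus $t\ln(\beta_1/\beta_3)$ and $t\ln(\beta_2/\beta_3)$ lie in $2\pi\mathbb{Z}$, which forces $t=0$. Lemma~\ref{lem:zero} then gives $\sigma>0$.
\end{IEEEproof}

For a Markov source the matrices $M_{w_j}$ have rank at most one, and $\beta_j$ is the product of the transition probabilities around the cycle $w_j$.
For example, the binary chain that leaves $0$ with probability $1/2$ and leaves $1$ with probability $1/3$ is nonlattice: the cycles $00$, $11$, and $01$ give $1/4$, $4/9$, and $1/6$.

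\section{Divergence of Optimal Codebooks}\label{sec:optimal}
We begin with regular targets.

\begin{theorem}\label{thm:regular}
Let the target be a regular finite-state source, for example an irreducible and aperiodic one.
\begin{enumerate}
\item If its recurrent classes are maxentropic, then $\delta_n\to-1-\ln\max_\tau\E\chi(\tau-Z_\infty)$. The limit is zero if and only if $Z_\infty$ is constant.
\item Otherwise $\sigma>0$ and
\begin{equation}\label{eq:main}
\delta_n=\frac12\ln(2\pi\sigma^2n)-1-\kappa+o(1),\qquad\kappa=\ln\max_\tau F(\tau).
\end{equation}
For a nonlattice target, $\kappa=0$. For a lattice target with span $h$,
\begin{equation}\label{eq:kappa}
0\le\kappa\le\ln\frac{h}{1-e^{-h}}+\frac{h}{e^h-1}-1,
\end{equation}
with equality on the right for a DMS.
\item Let $\sigma>0$ and $\ln K_n=nH+y\sigma\sqrt n+o(\sqrt n)$ for a fixed real $y$. With $\Delta_n=\frac12\ln(2\pi\sigma^2n)+\frac12y^2$,
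\[
\delta(Q_n,K_n)=\Delta_n+\max_s\big(s-e^sF(s+\ln K_n+\Delta_n-nb)\big)+o(1).
\]
For a nonlattice target this equals $\Delta_n-1+o(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1 follows from~\eqref{eq:peak} and~\eqref{eq:F0}, because $\chi(z)\le1/e$ with equality only at $z=1$.

For part 2, the Gaussian factor in Lemma~\ref{lem:llt} is at most one, and it tends to one uniformly on one period of $F$ around $nH$.
Hence $\sqrt{2\pi\sigma^2n}\max f_n\to\max F$, and~\eqref{eq:peak} gives~\eqref{eq:main}.
In the lattice case,~\eqref{eq:F} gives $1\le\max F\le\max F_h$. Summing the geometric series yields
\[
F_h(\tau)=\frac{h}{1-e^{-h}}\,e^{-\tau}\Big(\tau+\frac{h}{e^h-1}\Big),\qquad0\le\tau\le h.
\]
This is largest at $\tau=1-h/(e^h-1)\in[0,h]$, which proves~\eqref{eq:kappa}.
For a DMS, $L_t$ is multiplication by $\varphi_1(t)$. Thus $h$ is the largest number such that all differences of the values $-\ln Q_1(a)$, $Q_1(a)>0$, lie in $h\mathbb{Z}$.
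Taking one of these values as $b$ gives $\Xi=0$ and $F=F_h$.

For part 3 we put $\tau=s+\ln K_n+\Delta_n$ in~\eqref{eq:dual} and obtain
\[
\delta(Q_n,K_n)=\Delta_n+\sup_s\big(s-e^se^{\Delta_n}f_n(\tau)\big).
\]
By Lemma~\ref{lem:llt}, $e^{\Delta_n}f_n(\tau)=F(\tau-nb)+o(1)$ uniformly for bounded $s$.
The function $F$ lies between two positive constants. Hence there is an $R$, independent of $n$, such that the values of $s-e^sF(\tau-nb)$ for $|s|\ge R$ are at least one below its value at $s=0$.
For large $n$ the exact objective is therefore smaller at $\pm R$ than at $0$. Being concave, it has its maximum in $[-R,R]$, where the approximation is uniform.
Finally, $\max_s(s-e^s)=-1$.
\end{IEEEproof}

Part 3 with $y=0$ shows that, for a nonlattice target, restricting the codebook size to powers of $B$ costs only $o(1)$.

A Bernoulli($p$) target with $0<p<1/2$ has $h=\ln((1-p)/p)$ and $\sigma^2=p(1-p)h^2$. Part 2 becomes
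\begin{equation}\label{eq:binary}
\lim_{n\to\infty}\Big(\delta_n-\frac12\ln n\Big)=\frac12\ln\frac{2\pi p(1-2p)^2}{1-p}-\frac{p}{1-2p}\ln\frac{1-p}{p},
\end{equation}
which exceeds the bound~\eqref{eq:SG} by $\ln((1-p)/p)$.
A CCDM that uses all strings of weight $k=\lfloor np\rfloor$ has divergence $-\ln\big(\binom nkp^k(1-p)^{n-k}\big)$. By Stirling's formula this is $\frac12\ln(2\pi np(1-p))+o(1)$. Its gap to the optimum thus converges to
\[
\ln\frac{1-p}{1-2p}+\frac{p}{1-2p}\ln\frac{1-p}{p}.
\]

We next allow several stationary output laws. Suppose that all recurrent classes are aperiodic, and group together those with the same $Q^*$.
Let $\alpha_j>0$ be the probability that the state is eventually absorbed in group $j$, and let $\eta_j(k)$ be this probability when starting in state $k$.
Conditioned on absorption in group $j$, the source is again a finite-state source. Its states are those with $\eta_j(k)>0$, its initial distribution is $x_0(k)\eta_j(k)/\alpha_j$, and its matrices are $M_a(k,l)\eta_j(l)/\eta_j(k)$.
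Its recurrent classes are exactly those of group $j$, so it is regular.
We denote its law on $\A^n$ by $Q_n^{(j)}$ and its parameters from Section~\ref{sec:analysis} by $H_j$, $\sigma_j$, $F_j$, and $b_j$.

\begin{theorem}\label{thm:general}
Let the target be a finite-state source whose recurrent classes are aperiodic. If $\sigma_j=0$ for some $j$, then
\[
\lim_{n\to\infty}\delta_n=-1-\ln\max_{H}\max_\tau\sum_{j:\,H_j=H,\ \sigma_j=0}\alpha_jF_j(\tau+\ln\alpha_j).
\]
Otherwise,
\[
\delta_n=\frac12\ln(2\pi n)-1-\ln\Psi_n+o(1),\qquad
\Psi_n=\max_H\sup_\tau\sum_{j:\,H_j=H}\frac{\alpha_j}{\sigma_j}F_j(\tau+\ln\alpha_j-nb_j),
\]
and $\Psi_n$ lies between two positive constants. Here $H$ ranges over the entropy rates $H_j$.
\end{theorem}
\begin{IEEEproof}
Consider a regular source and a fixed string $v$.
By~\eqref{eq:mix}, given the first $k$ letters, the probability that $v$ starts at position $k+m+1$ is $Q^*(v)+O(\rho^m)$.
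The empirical frequency of $v$ in $A^n$ therefore deviates from $Q^*(v)$ with mean squared error $O(1/n)$.
Any two groups differ in $Q^*(v)$ for some $v$. By Chebyshev's inequality, the group can thus be guessed from $A^n$ with error probability $O(1/n)$. Lemma~\ref{lem:mixture} gives, uniformly in $\tau$,
\begin{equation}\label{eq:sum}
f_{Q_n}(\tau)=\sum_j\alpha_jf_{Q_n^{(j)}}(\tau+\ln\alpha_j)+O(1/n).
\end{equation}
For large $n$, every $\tau$ is within $n^{2/3}$ of $nH$ for at most one of the entropy rates $H$.

Suppose that some $\sigma_j$ is zero. The terms of~\eqref{eq:sum} with $\sigma_j>0$ are $O(n^{-1/2})$ by Lemma~\ref{lem:llt}.
The others are given by~\eqref{eq:F0}, with functions $F_j$ that vanish at $\pm\infty$.
At each $\tau$, only terms with one common entropy rate therefore contribute more than $o(1)$. The first formula follows from~\eqref{eq:peak}.

Suppose that all $\sigma_j$ are positive, and insert Lemma~\ref{lem:llt} into~\eqref{eq:sum}.
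The Gaussian factors are at most one, and they are $o(1)$ unless $|\tau-nH_j|\le n^{2/3}$. Hence $\sqrt{2\pi n}\max f_{Q_n}\le\Psi_n+o(1)$.

For the reverse inequality, consider the map $\tau\mapsto(\tau\bmod h_j)_j$, where $h_j$ is a period of $F_j$.
The closure of its image is a compact group.
Given $\epsilon>0$, the image of some interval $[-R,R]$ is $\epsilon$-dense in this group, and by translation so is the image of every interval of length $2R$.
The $F_j$ are uniformly continuous. Thus the supremum over $\tau$ in $\Psi_n$ is approached, to any prescribed accuracy, at a point $\tau=nH+O(1)$, uniformly in $n$.
At such a point the Gaussian factors with $H_j=H$ tend to one.
Hence $\sqrt{2\pi n}\max f_{Q_n}=\Psi_n+o(1)$.
Each $F_j$ lies between two positive constants, so the same holds for $\Psi_n$, and~\eqref{eq:peak} gives the second formula.
\end{IEEEproof}

It remains to admit periodic classes. Let $D$ be a common multiple of the periods, and write $n=n_0+mD$ with $1\le n_0\le D$.
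We regard the first $n_0$ letters as one symbol, emitted from a new initial state, and each following block of $D$ letters as one symbol.
The first $m+1$ symbols of this \emph{blocked source} have the law $Q_n$.

\begin{theorem}\label{thm:dichotomy}
Let the target be any finite-state source. If one of its reachable recurrent classes is maxentropic, then $\delta_n$ is bounded. Otherwise
\[
\delta_n=\frac12\ln n+O(1).
\]
In both cases, Theorem~\ref{thm:general} for the blocked source at length $m+1$ gives $\delta_n$ up to $o(1)$.
\end{theorem}
\begin{IEEEproof}
The recurrent classes of the blocked source are cyclic subclasses of the original classes. They are aperiodic, and every original class contributes at least one of them.
The stationary output laws of the cyclic subclasses of one class are time shifts of each other, and $Q^*$ is their average.
All these laws therefore have the same entropy rate and the same growth rate of their supports.
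Thus a subclass is maxentropic if and only if its class is.
The claims follow from Lemma~\ref{lem:zero} and Theorem~\ref{thm:general}, applied for each of the $D$ values of $n_0$.
\end{IEEEproof}

\section{Conclusion and Outlook}
The least divergence of a fixed-length, one-to-one DM is determined by the peak of the smoothed self-information density of the target.
We evaluated this peak for every finite-state target and found that only two orders of growth occur.
The divergence is bounded if the target can enter a maxentropic class, and it is $\frac12\ln n+O(1)$ in every other case.
A maxentropic class is thus necessary for such a DM to reach vanishing divergence, which is the stealth criterion on a noiseless channel.

For a DMS the constant term has a closed form. For a general hidden Markov target it involves the varentropy rate and the limit laws of Section~\ref{sec:analysis}, for which we give no closed form.
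Two questions remain: how fast the $o(1)$ terms decay, and whether an efficient encoder can approach the optimum for hidden Markov targets.

\end{document}
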